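\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsthm,amssymb,amsmath,amsfonts}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dom}{\operatorname{dom}}

\title{\bf Steering controls of arbitrary regularity for systems with persistent memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a viscoelastic body of any dimension, with Dirichlet boundary control and a memory kernel of class $H^2$, at a time larger than a control time of the wave equation. We construct one linear operator which, for every $s\ge0$, assigns a steering control of class $H^s$ in time to each target of order $s$ in the scale of the Dirichlet laplacian. Earlier results stop at $s=2$.

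If the control must belong to $H^s_0$, the same property holds for all kernels exactly when $s\le5/2$. At higher integer orders it holds up to a finite codimension, which is zero for generic kernels and for exponential polynomials. For the latter, unless the system is a telegraph equation, no nonzero target of infinite order is reached by a $C^\infty$ control which is flat at both ends.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded region with $C^2$ boundary and let $\Gamma$ be a nonempty relatively open part of $\partial\Omega$. Our subject is the system
\begin{equation}\label{eq:system}
\begin{cases}
w''(x,t)=\Delta w(x,t)+\int_0^tM(t-s)\Delta w(x,s)\dd s\,,\qquad x\in\Omega\,,\ 0<t<T\,,\\
w=f\ \mbox{ on }\Gamma\,,\qquad w=0\ \mbox{ on }\partial\Omega\setminus\Gamma\,,\qquad w(x,0)=w'(x,0)=0\,.
\end{cases}
\end{equation}
Throughout, $M$ is a real function in $H^2(0,T)$ and $f\in L^2(0,T;U)$, where $U=L^2(\Gamma)$. Let $A=-\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$. The regularity of the targets is measured in the scale
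\[
X_s=V_s\times V_{s-1}\,,\qquad V_s=\dom A^{s/2}\,,\qquad X_\infty=\bigcap_{s\ge0}X_s\,,
\]
where $V_{-s}$ is the dual of $V_s$. So $X_0=L^2(\Omega)\times H^{-1}(\Omega)$ and $X_1=H^1_0(\Omega)\times L^2(\Omega)$. The final state $\Lambda f=(w(T),w'(T))$ belongs to $X_0$, and $f$ is a \emph{steering control} for $y=(\xi,\eta)$ when $\Lambda f=y$. By $H^s_0$ we mean the closure of $C_c^\infty$ in $H^s$.

The positive results use the following assumption on the memoryless equation.
\begin{itemize}
\item[(W)] There is $T_0<T$ such that, when $M=0$, every element of $X_0$ is reached at time $T_0$ by a control in $L^2(0,T_0;U)$.
\end{itemize}
For the string $\Omega=(0,\pi)$, $\Gamma=\{0\}$, this means $T>2\pi$. Geometric conditions which give (W) when $d>1$ are in~\cite{BLR}. Our main result is:

\begin{theorem}\label{teo:main}
Assume {\rm(W)}. There are $\delta>0$ and a linear operator $\Theta$ on $X_0$ such that $\Theta y$ is a steering control for $y$ which is zero on $(0,\delta)$, and:
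\begin{enumerate}
\item for every real $s\ge0$, $\Theta$ is bounded from $X_s$ to $H^s(0,T;U)$. In particular $\Theta y\in C^\infty([0,T];U)$ when $y\in X_\infty$;
\item if $0\le s\le5/2$, then $\Theta X_s\subset H^s_0(0,T;U)$;
\item if $\partial\Omega$ is of class $C^\infty$ and {\rm(W)} holds with $\Gamma$ replaced by an open set $\Gamma_0$ such that $\overline{\Gamma_0}\subset\Gamma$, then $\Theta$ can be chosen so that it is also bounded from $X_s$ to $H^s((0,T)\times\partial\Omega)$ for every $s\ge0$.
\end{enumerate}
\end{theorem}

The regularity required of $M$ does not increase with $s$. On the other hand, the derivatives of $\Theta y$ of order two or more need not be zero at $T$. To describe what happens when we force them to be zero, we need some notation. Let $*$ denote convolution on $(0,t)$, let $\partial=\partial/\partial t$, and let $R$ be the resolvent kernel defined by $I+R*=(I+M*)^{-1}$. Let $Du\in L^2(\Omega)$ be the harmonic function equal to $u\in U$ on $\Gamma$ and to zero on the rest of $\partial\Omega$. We put $P=\partial^2(I+R*)$ and, for $j\ge0$,
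\begin{align*}
\ell_{2j}f&=(P^jf)(T)\,,& E_{2j}u&=\big((-A)^{-j}Du,\,0\big)\,,\\
\ell_{2j+1}f&=(\partial P^jf)(T)\,,& E_{2j+1}u&=\big(0,\,(-A)^{-j}Du\big)\,.
\end{align*}
The maps $\ell_i$ act only on the time variable, so they apply to scalar and to vector valued functions. We shall see that every $E_i$ is injective and that the sum
\[
Z_k=X_k\oplus E_0U\oplus\dots\oplus E_{k-1}U
\]
is direct. We give it the norm of $X_k\times U^k$. Let $Z_k(M)$ consist of the states $y+\sum_{i<k}E_iu_i$, $y\in X_k$, such that $\sum c_iu_i=0$ whenever $c\in\mathbb R^k$ and $\sum c_i\ell_i$ vanishes on $C_c^\infty(0,T)$. These relations always include $u_0=u_1=0$.

Finally, we call $M$ \emph{rational} if it is an exponential polynomial, so that its Laplace transform $\hat M$ is rational. Prony sums are of this type.

\begin{theorem}\label{teo:zero}
Assume {\rm(W)}. Let $k\ge3$ be an integer and let $\RR_k=\Lambda H^k_0(0,T;U)$.
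\begin{enumerate}
\item $\RR_k$ is a closed subspace of finite codimension $d_k$ in $Z_k(M)$, and $\RR_k\cap X_k$ has the same codimension in $X_k$.
\item If $M$ is rational then $d_k=0$. Hence every target in $X_k$ has a steering control in $H^k_0(0,T;U)$.
\item For $M$ in an open dense subset of $H^2(0,T)$ we have $d_k=0$ and $\RR_k=X_k\oplus E_2U\oplus\dots\oplus E_{k-1}U$.
\end{enumerate}
\end{theorem}

The last theorem shows that the number $5/2$ in Theorem~\ref{teo:main} is optimal, that $d_k$ can be positive, and that statement~2 of Theorem~\ref{teo:zero} does not extend to $k=\infty$.

\begin{theorem}\label{teo:negative}
The following statements hold for every $T>0$ and every $\Gamma$.
\begin{enumerate}
\item Let $\varphi$ be an eigenfunction of $A$. There is an entire kernel $M$, independent of $T$ and $\Gamma$, such that $N(t)=1+\int_0^tM(s)\dd s$ is completely monotone and the target $(0,\varphi)$ has no steering control in $H^s_0(0,T;U)$ for any $s>5/2$.
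\item Let $M$ be rational and suppose that $\zeta^2/(1+\hat M(\zeta))$ is not a polynomial. If $f\in C^\infty([0,T];U)$ vanishes with all its derivatives at $0$ and at $T$, and if $\Lambda f\in X_\infty$, then $f=0$.
\end{enumerate}
\end{theorem}

In the polynomial case excluded in statement~2, system~\eqref{eq:system} is a telegraph equation. The standard linear solid, $M(t)=-\alpha e^{-\beta t}$ with $0<\alpha<\beta$, is not excluded. For this material, under (W), the target $(0,\varphi)$ has a steering control in $H^k_0$ for each $k$ and one in $C^\infty([0,T];U)$, but none in $C^\infty_c(0,T;U)$. We do not classify all the kernels with $d_k>0$.

The three theorems are proved in Sections~\ref{sec:main}, \ref{sec:zero} and~\ref{sec:negative}.

Before the proofs we compare with earlier work. For the wave equation, controls which inherit the regularity of the data were constructed by Dehman and Lebeau~\cite{DL} and by Ervedoza and Zuazua~\cite{EZ}, and we use the latter result. Controllability of~\eqref{eq:system} with square integrable controls is known, see~\cite{Pbook,Psharp}. Pandolfi and Triulzi~\cite{PT} obtained $H^1_0$ controls for targets in $X_1$ in the case of the string. The closest result we know is due to Pandolfi~\cite{Psmooth}. He proved in any dimension that $\Lambda H^k_0=X_k$ for $k=1,2$, and that for $k\ge3$ a control in $H^k_0$ can produce a state outside $X_k$. His example comes from the term that we write $E_2\ell_2f$. It does not decide whether the targets in $X_k$, $k\ge3$, have steering controls of order $k$, which is the question settled here.

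As in~\cite{Pbook,Psmooth}, we use the MacCamy trick and treat the memory as a compact perturbation, with a compactness-uniqueness argument of the kind found in~\cite{BLR}. The additional difficulty is that all the nonlocal conditions $\ell_if=0$ have to be imposed at once. We do this with a variant of Borel's construction of a function with prescribed derivatives, on a time scale adapted to the frequency of the target.

\section{The proof of Theorem~\ref{teo:main}}\label{sec:main}

We first rewrite the equation. For integer $k\ge0$ let
\[
\UU_k=\{f\in H^k(0,T;U):\ f^{(i)}(0)=0\ \mbox{ for } i<k\}\,,
\]
and let $\|\cdot\|_k$ be the $H^k$ norm in time. On these spaces $\partial$ commutes with convolutions. Differentiating $R+M+M*R=0$ twice, we see that $M\mapsto R$ is a continuous involution of $H^2(0,T)$. We have
\[
P=P_0+L\,,\qquad P_0=(\partial+a)^2\,,\qquad Lf=(R'(0)-a^2)f+R''*f\,,\qquad a=R(0)/2\,.
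\]
The operator $L$ is bounded in every $\UU_k$, and $P$ is bounded from $\UU_{k+2}$ to $\UU_k$. When we apply $I+R*$, equation~\eqref{eq:system} becomes $Pw=\Delta w$.

Let $\gamma\varphi$ be the inward normal derivative of $\varphi$ on $\Gamma$. Then $\langle Du,A\varphi\rangle=\langle u,\gamma\varphi\rangle$ for $\varphi\in V_2$, and $D$ is injective. The solution $w_f$ is characterized by $(P+\mu)\langle w_f,\varphi\rangle=\langle f,\gamma\varphi\rangle$, with zero initial data, whenever $A\varphi=\mu\varphi$. That is,
\begin{equation}\label{eq:modes}
\langle w_f,\varphi\rangle=\langle z_\mu*f,\gamma\varphi\rangle\,,\qquad (P_0+L+\mu)z_\mu=0\,,\quad z_\mu(0)=0\,,\quad z_\mu'(0)=1\,.
\end{equation}
Formula~\eqref{eq:modes} with $M=0$ shows that, under (W), \emph{$\gamma$ is injective on each eigenspace of $A$.}

A superscript $0$ will mark the objects associated with $P_0$, that is, with the resolvent kernel $2a+a^2t$. The function $e^{at}w^0_f$ solves the wave equation with control $e^{at}f$. Hence $f\mapsto(w^0_f,\partial w^0_f)$ is bounded from $\UU_0$ to $C([0,T];X_0)$, see~\cite{LLT}. The function $w_f$ is the solution in $C([0,T];V_0)$ of the Volterra equation
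\begin{equation}\label{eq:volterra}
w_f=w_f^0-S*Lw_f\,,\qquad S(t)=e^{-at}A^{-1/2}\sin (tA^{1/2})\,.
\end{equation}
It follows that $f\mapsto (w_f,w_f')$ is bounded from $\UU_0$ to $C([0,T];X_0)$, that this operator is a norm continuous function of $M\in H^2(0,T)$, and that
\begin{equation}\label{eq:gain}
\Lambda-\Lambda^0\ \mbox{ is bounded from }\UU_0\mbox{ to }X_1\,.
\end{equation}

We use the result of~\cite{EZ} in the following form. Let $\varrho\in C_c^\infty(0,T)$ be nonnegative and equal to $1$ on an interval of length $T_0$. Let $\chi\ge0$ be a bounded function on $\Gamma$, equal to $1$ on a part of $\Gamma$ for which (W) holds. Except for statement~3 of the theorem, we take $\chi=1$.

\emph{For the wave equation, every $y\in X_0$ has a steering control $\Theta^wy=\varrho\chi\gamma v$, where $v$ solves the wave equation with homogeneous Dirichlet condition and depends linearly on $y$. For every integer $k\ge0$, the map $y\mapsto(v(T),v'(T))$ is bounded from $X_k$ to $X_{k+1}$, and $\Theta^w$ is bounded from $X_k$ to $H^k_0(0,T;U)$.}

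The same operator serves for all $k$: conjugating the weighted Gramian by the wave group translates $\varrho$, so the conjugates of the Gramian, and of its inverse, are $C^\infty$ in the operator norm, and the inverse preserves each $X_k$.

We put
\[
\Theta^0(\xi,\eta)=e^{a(T-t)}\Theta^w(\xi,\eta+a\xi)\,.
\]
Then $\Lambda^0\Theta^0=I$, the operator $\Theta^0$ is bounded from $X_k$ to $\UU_k$ for every $k$, and its values are zero outside the support of $\varrho$.

\subsection{The final state produced by a regular control}

For $f\in\UU_k$ we define
\[
\Lambda_kf=\Lambda f-\sum_{i<k}E_i\ell_if\,,
\]
and we introduce the spaces
\[
Y_k=\{f\in\UU_k:\ \ell_if=0\ \mbox{ for }i<k\}\,,\qquad Y_\infty=\bigcap_kY_k\,.
\]
The space $Y_k$ is closed in $\UU_k$, and $Y_k=H^k_0(0,T;U)$ for $k\le2$. Functions of $A$ act componentwise on pairs.

\paragraph{Step 1: $\Lambda_k$ is bounded from $\UU_k$ to $X_k$}
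We know this for $k=0$. If $f\in\UU_1$, then \eqref{eq:modes} gives $w_f'=w_{f'}$ and $A(w_f-Df)=-(I+R*)w_{f'}'$. Therefore
\begin{equation}\label{eq:order1}
\Lambda_1f=\Big(-A^{-1}\big(w'_{f'}+R*w'_{f'}\big)(T)\,,\ w_{f'}(T)\Big)\,,
\end{equation}
which proves the case $k=1$. If $f\in\UU_2$, then \eqref{eq:modes} gives $w_f=Df-A^{-1}w_{Pf}$, that is, $\Lambda_2f=(-A)^{-1}\Lambda Pf$. Since $\ell_{i+2}=\ell_iP$ and $E_{i+2}=(-A)^{-1}E_i$, we obtain
\begin{equation}\label{eq:recursion}
\Lambda_{k+2}=(-A)^{-1}\Lambda_kP\,,
\end{equation}
and the claim follows by induction. We also record that
\begin{equation}\label{eq:intertwine}
\Lambda Pf=-A\Lambda f\qquad\mbox{for }f\in Y_2\,.
\end{equation}

\paragraph{Step 2: if $\sum_{i<k}E_iu_i\in X_k$ then every $u_i$ is zero}
Otherwise, let $i$ be the least index with $u_i\ne0$, and write $i=2j$ or $i=2j+1$. The component which contains $u_i$ belongs to $V_{2j+1}$, because $i<k$. Its other terms belong to $V_{2j+2}$. So the harmonic function $Du_i$ lies in $V_1=H^1_0(\Omega)$. Hence $Du_i=0$ and $u_i=0$, a contradiction.

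Thus the sum which defines $Z_k$ is direct, and
\begin{equation}\label{eq:iff}
\mbox{for }f\in\UU_k\,,\qquad \Lambda f\in X_k\iff f\in Y_k\,.
\end{equation}

\paragraph{Step 3: $\Lambda_k\Theta^0-I$ is compact in $X_k$}
The operator $P_0$ is local and $\Theta^0y$ is zero near $T$. So $\ell^0_i\Theta^0=0$ and $\Lambda_k^0\Theta^0=I$. Write $k=2j+\epsilon$ with $\epsilon\in\{0,1\}$. By~\eqref{eq:recursion} and $\ell_0=\ell_0^0$,
\[
(-A)^j(\Lambda_k\Theta^0-I)=(\Lambda-\Lambda^0)P^j\Theta^0+\Lambda^0_\epsilon(P^j-P_0^j)\Theta^0\,.
\]
We check that both terms are compact from $X_k$ to $X_\epsilon$. By~\eqref{eq:gain}, the first is bounded from $X_{2j}$ to $X_1$. It is compact because of the compact embedding $X_1\subset X_0$ if $\epsilon=0$, and of $X_k\subset X_{2j}$ if $\epsilon=1$. The second term is zero if $j=0$. If $j\ge1$, each addendum of $P^j-P_0^j$ contains a factor $L$, so this term is bounded from $X_{k-2}$ to $X_\epsilon$, hence compact on $X_k$.

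Since $\Lambda=\Lambda_k$ on $Y_k$, we have the following consequence.
\begin{itemize}
\item[(C)] \emph{If $F$ maps $X_k$ linearly into $Y_k$ and $F-\Theta^0$ is compact from $X_k$ to $\UU_k$, then $\Lambda F-I$ is compact in $X_k$.}
\end{itemize}

\subsection{A sequence biorthogonal to $\{\ell_i\}$}

Let $j\ge1$ and $f\in\UU_{j+1}$. Then $\ell_jf=f^{(j)}(T)+(R_j*f^{(j)})(T)$ for a kernel $R_j\in H^2(0,T)$. One integration by parts gives
\begin{equation}\label{eq:lower}
\|\ell_jf-f^{(j)}(T)\|\le B_j\|f\|_{C^{j-1}[0,T]}\le B_j'\|f\|_j\,.
\end{equation}
This holds for functions with values in any Hilbert space. Recall also that $\ell_0f=f(T)$. We prove the following statement.

\emph{Let $c_0,c_1,\dots$ be any positive numbers. For each $\theta\ge1$ there are real functions $\phi_{i,\theta}\in C^\infty[0,T]$, $i\ge0$, equal to zero on $[0,T/2]$, such that}
\begin{equation}\label{eq:borel}
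\ell_j\phi_{i,\theta}=\delta_{ij}\quad(i,j\ge0)\,,\qquad\quad \sum_{i\ge0}c_i\theta^i\|\phi_{i,\theta}\|_k\le C_k\theta^{k-1/2}\quad(k\ge0)\,,
\end{equation}
\emph{with constants $C_k$ independent of $\theta$.}

Fix $\omega\in C_c^\infty(-T/2,T/2)$ equal to $1$ near $0$. Let
\[
\beta_i(\tau)=\omega(\tau/\varepsilon_i)\,\tau^i/i!\,,\qquad 0<\varepsilon_i\le1\,.
\]
For fixed $i\ge1$, the norm $\|\beta_i\|_{C^{i-1}}$ tends to zero with $\varepsilon_i$. We choose weights $b_j$ and the numbers $\varepsilon_j$ recursively. We start with $b_0=c_0$ and $\varepsilon_0=1$. For $j\ge1$ we choose first $b_j\ge c_j$ and then $\varepsilon_j$, so that
\begin{equation}\label{eq:weights}
b_j\ge2B_j\Big(1+\sum_{i<j}b_i\|\beta_i\|_{C^{j-1}}\Big)\,,\qquad b_j\|\beta_j\|_{C^{j-1}}\le2^{-j}\,.
\end{equation}
These choices do not involve $\theta$.

Put $\beta_i^\theta(t)=\beta_i(\theta(t-T))$. By~\eqref{eq:lower},
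\[
\theta^{-j}\ell_j\beta_i^\theta=\delta_{ij}+q_{ji}\,,\qquad q_{0i}=0\,,\qquad |q_{ji}|\le B_j\|\beta_i\|_{C^{j-1}}\quad(j\ge1)\,.
\]
So \eqref{eq:weights} gives, for $j\ge1$,
\[
\sum_i|q_{ji}|b_i\le B_j\Big(\sum_{i<j}b_i\|\beta_i\|_{C^{j-1}}+\sum_{i\ge j}2^{-i}\Big)\le\frac{b_j}2\,.
\]
The infinite matrices $q$ with finite norm $\sup_jb_j^{-1}\sum_i|q_{ji}|b_i$ form a Banach algebra. Hence $I+q$ has an inverse $(g_{ri})$, and $\sum_i|g_{ri}|b_i\le2b_r$. We define
\[
\phi_{i,\theta}=\theta^{-i}\sum_rg_{ri}\beta_r^\theta\,.
\]
The support of $\beta_r^\theta$ has length at most $T/\theta$. Therefore
\[
\sum_{i,r}c_i|g_{ri}|\,\|\beta_r^\theta\|_k\le2\sum_rb_r\|\beta_r^\theta\|_k\le C_k'\,\theta^{k-1/2}\sum_rb_r\|\beta_r\|_{C^k}\,.
\]
The last series converges, since its terms are at most $2^{-r}$ for $r>k$. So the series which defines $\phi_{i,\theta}$ converges in every $H^k(0,T)$, and the inequality in~\eqref{eq:borel} holds. Applying $\ell_j$ termwise, we find $\ell_j\phi_{i,\theta}=\theta^{j-i}\sum_r(\delta_{jr}+q_{jr})g_{ri}=\delta_{ij}$, as required.

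\subsection{The construction of $\Theta$}

\paragraph{Step 1: a compact correction of $\Theta^0$ maps every $X_k$ into $Y_k$}
Let $\Pi_0$ and $\Pi_n$, $n\ge1$, be the spectral projections of $A^{1/2}$ for the intervals $(0,1]$ and $(2^{n-1},2^n]$. They have finite rank. The control $\Theta^0\Pi_ny$ is smooth in time and zero near $T$. By~\eqref{eq:lower} there are positive numbers $c_i$, independent of $n$ and $y$, such that
\begin{equation}\label{eq:ci}
\|\ell_i\Theta^0\Pi_ny\|_U\le c_i2^{ni}\|\Pi_ny\|_{X_0}\,.
\end{equation}
We use~\eqref{eq:borel} with these numbers and $\theta=2^n$, and we put
\[
J_ny=\sum_{i\ge0}\phi_{i,2^n}\,\ell_i\Theta^0\Pi_ny\,.
\]
For every $k$,
\begin{equation}\label{eq:Jn}
\|J_ny\|_k\le C_k2^{n(k-1/2)}\|\Pi_ny\|_{X_0}\le C_k''\,2^{-n/2}\|y\|_{X_k}\,.
\end{equation}
Each $J_n$ has finite rank, so $\sum_nJ_n$ is compact from $X_k$ to $\UU_k$. Let
\[
F_0=\Theta^0-\sum_nJ_n\,.
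\]
If $y\in X_k$, then $F_0y=\sum_n(\Theta^0\Pi_ny-J_ny)$ with convergence in $\UU_k$, and each term belongs to $Y_\infty$. So $F_0X_k\subset Y_k$. By (C), the operator $K=\Lambda F_0$ is a compact perturbation of the identity in every $X_k$.

\paragraph{Step 2: the controls in $Y_\infty$ reach a dense subset of $X_0$}
Let $\mathcal S\subset Y_\infty$ be the span of the products $\phi(t)u$, where $u\in U$ and $\phi\in C^\infty[0,T]$ is zero near $0$ and satisfies $\ell_i\phi=0$ for all $i$. Given $\phi\in C_c^\infty(0,T)$, use~\eqref{eq:borel} with $c_i=1+|\ell_i\phi|$. The function $\phi-\sum_i(\ell_i\phi)\phi_{i,\theta}$ has the properties just listed, and it tends to $\phi$ in $L^2(0,T)$ as $\theta\to+\infty$. So $\mathcal S$ is dense in $\UU_0$.

Let $\NN\subset X_0'$ be the annihilator of $\Lambda\mathcal S$, which is also that of $\Lambda\UU_0$. The equality $\NN=\{0\}$ is approximate controllability with square integrable controls (compare~\cite{Pbook,Psharp}). We include a proof under the present hypotheses.

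For $k=0,2$ let $\NN_k\subset X_k'$ be the annihilator of $KX_k$. Then $\NN\subset\NN_0\subset\NN_2$. The Fredholm alternative gives
\[
\dim\NN_2=\dim\ker K|_{X_2}\le\dim\ker K|_{X_0}=\dim\NN_0<\infty\,,
\]
so $\NN_2=\NN_0\subset X_0'$. Let $\psi\in\NN$. By~\eqref{eq:intertwine}, the functional $\psi A\in X_2'$ vanishes on $\Lambda Y_2$, which contains $KX_2$ and $\Lambda\mathcal S$. Hence $\psi A\in X_0'$, and then $\psi A\in\NN$.

If $\NN\ne\{0\}$, the symmetric map $\psi\mapsto\psi A$ has an eigenvector in this finite dimensional space. It has the form $\psi(\xi,\eta)=\langle\xi,\varphi\rangle+\langle\eta,\tilde\varphi\rangle$ with $\varphi,\tilde\varphi\in\ker(A-\mu)$. By~\eqref{eq:modes}, the condition $\psi\Lambda=0$ reads
\[
z_\mu(t)\gamma\varphi+z_\mu'(t)\gamma\tilde\varphi=0\,,\qquad 0\le t\le T\,.
\]
Taking $t=0$ we get $\gamma\tilde\varphi=0$, and then $\gamma\varphi=0$. So $\varphi=\tilde\varphi=0$, a contradiction.

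\paragraph{Step 3: statements 1 and 2}
Let $e_1,\dots,e_m$ be an orthonormal basis of the kernel of $K$ in $X_0$. The range $KX_0$ is closed and has codimension $m$. By Step~2 there are $f_1,\dots,f_m\in\mathcal S$ such that the states $\Lambda f_j$ are a basis of a complement of $KX_0$. Put
\[
Fy=F_0y+\sum_{j=1}^m\langle y,e_j\rangle_{X_0}f_j\,.
\]
Then $\Lambda F$ is injective on $X_0$, hence on every $X_k$. By (C) and the Fredholm alternative, it is boundedly invertible in every $X_k$. The inverses agree, by injectivity on $X_0$. We define
\[
\Theta=F(\Lambda F)^{-1}\,.
\]
Then $\Lambda\Theta=I$, and $\Theta$ is bounded from $X_k$ to $Y_k$ for every integer $k$. The values of $\Theta^0$ and of the $J_n$, and the functions $f_j$, are zero on a common interval $(0,\delta)$. Interpolation gives statement~1.

The space $H_0^s(0,T;U)$ consists of the $H^s$ functions whose derivatives of order less than $s-1/2$ are zero at both ends~\cite[Ch.~1, Sect.~11]{LM}. If $s\le5/2$, at most the orders $0$ and $1$ are involved. These conditions hold for $\Theta y$ when $y\in X_\infty$, since $\Theta y\in Y_2$. By density they hold for $y\in X_s$. This is statement~2.

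\paragraph{Step 4: statement 3}
We take $\chi\in C_c^\infty(\Gamma)$, nonnegative and equal to $1$ on $\Gamma_0$. In the definition of $\mathcal S$ we allow only $u\in C_c^\infty(\Gamma)$, which does not affect density. Let $\Sigma=(0,T)\times\partial\Omega$. In a smooth region, a free wave with data in $X_{k+1}$ has normal derivative in $H^k(\Sigma)$, with continuous dependence~\cite{LLT}. So $\Theta^0$ is bounded from $X_k$ to $H^k(\Sigma)$ for every $k$. By~\eqref{eq:lower}, for all integers $i,l\ge0$ there is $c_{i,l}>0$ such that
\[
\|\ell_i\Theta^0\Pi_ny\|_{H^l(\partial\Omega)}\le c_{i,l}\,2^{n(i+l)}\|\Pi_ny\|_{X_0}\,.
\]
In~\eqref{eq:ci} we choose $c_i=\max_{l\le i}c_{i,l}$. Then $\sup_ic_{i,l}/c_i$ is finite for each $l$. The computation in~\eqref{eq:Jn} now gives
\[
\|J_ny\|_{H^j(0,T;H^l(\partial\Omega))}\le C_{j,l}\,2^{-n/2}\|y\|_{X_{j+l}}\,.
\]
Hence $F$, and so $\Theta$, is bounded from $X_k$ to $H^k(\Sigma)$ for every integer $k$. Interpolation completes the proof of Theorem~\ref{teo:main}.

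\section{The proof of Theorem~\ref{teo:zero}}\label{sec:zero}

In this section $H^k_0$ stands for $H^k_0(0,T;U)$. By~\eqref{eq:iff}, $\RR_k\cap X_k=\Lambda(H^k_0\cap Y_k)$.

\subsection{The proof that $d_k$ is finite}

Regard $\ell_0,\dots,\ell_{k-1}$ as functionals on $C_c^\infty(0,T)$. Choose among them a basis $\{\ell_i\}_{i\in\mathcal I}$ of their span, and let $\vartheta_i\in C_c^\infty(0,T)$, $i\in\mathcal I$, be biorthogonal to this basis. The linear relations among these functionals remain valid on $H^k_0$. So $\Lambda$ is bounded from $H^k_0$ to $Z_k(M)$. The controls $\sum_{i\in\mathcal I}\vartheta_iu_i$ show that $\RR_k+X_k=Z_k(M)$. Thus the two codimensions in statement~1 are equal.

The operator
\[
y\mapsto\Theta^0y-\sum_{i\in\mathcal I}\vartheta_i\,\ell_i\Theta^0y
\]
maps $X_k$ into $H^k_0\cap Y_k$. By~\eqref{eq:lower} we have $\|\ell_i\Theta^0y\|\le C\|y\|_{X_{k-1}}$ for $i<k$, so the sum is compact on $X_k$. By (C), $\RR_k\cap X_k$ contains the range of a compact perturbation of the identity. Hence $d_k<\infty$. Finally, $\RR_k$ is closed, being the range of a bounded operator and having finite codimension.

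\subsection{The proof that $d_k=0$ for rational kernels}\label{sec:rational}

We use the operational calculus of the Laplace transform. Let $\OO$ be the algebra of the functions which are holomorphic for large $|\zeta|$ and have at most a pole at infinity. For $h\in\OO$ let $h_+$ be its polynomial part. For smooth $f$, flat at $t=0$, put
\[
h(\partial)f=h_+(\partial)f+\check h*f\,,\qquad \check h(t)=\frac1{2\pi\ii}\oint_{|\zeta|=\rho}h(\zeta)e^{\zeta t}\dd\zeta\quad(\rho\mbox{ large})\,.
\]
The function $\check h$ is entire and its Laplace transform is $h-h_+$. So the map $h\mapsto h(\partial)$ is multiplicative, and $\check h$ is zero on $(0,T)$ only if $h$ is a polynomial. If $\hat M\in\OO$, and in particular if $M$ is rational, we put
\[
p(\zeta)=\frac{\zeta^2}{1+\hat M(\zeta)}\,,\qquad p_{2j}=p^j\,,\qquad p_{2j+1}=\zeta p^j\,.
\]
Then $P=p(\partial)$, $\ell_if=(p_i(\partial)f)(T)$ and $\hat z_\mu=1/(p+\mu)$.

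Since $p(\zeta)=\zeta^2+O(\zeta)$, for large $|\lambda|$ the equation $p(\zeta)=\lambda$ has exactly two roots near infinity, $\zeta_\pm(\lambda)\sim\pm\sqrt\lambda$. Their sum $\sigma_1(\lambda)$ and their product $\sigma_2(\lambda)$ are single valued and belong to $\OO$. For large $|\zeta|$ we have $\zeta^2=\sigma_1(p)\zeta-\sigma_2(p)$, and by induction
\begin{equation}\label{eq:powers}
\zeta^i=G_i(p)+\zeta\tilde G_i(p)\,,\qquad G_i,\tilde G_i\in\OO\,.
\end{equation}

Now let $M$ be rational and let $\psi\in X_k'$ vanish on $\Lambda(H^k_0\cap Y_k)$. We must show that $\psi=0$. The map $f\mapsto(f^{(i)}(T),\ell_if)_{i<k}$ from $\UU_k$ to $U^{2k}$ has kernel $H^k_0\cap Y_k$. Its range is closed: as in the previous subsection, it is defined by the linear relations among the $2k$ scalar functionals. So there are $u_i,v_i\in U$ such that
\begin{equation}\label{eq:multipliers}
\psi\Lambda_kf=\sum_{i<k}\langle f^{(i)}(T),u_i\rangle+\sum_{i<k}\langle\ell_if,v_i\rangle\,,\qquad f\in\UU_k\,.
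\end{equation}

\paragraph{Step 1: $\psi$ involves finitely many eigenvalues}
Choose $r$ such that $G_i$ and $\tilde G_i$, $i<k$, are holomorphic for $|\lambda|\ge r$. Removing from $\lambda^jG_i(\lambda)$ its polynomial part, we obtain
\[
G_{ij}(\lambda)=\frac1{2\pi\ii}\oint_{|\tau|=r}\frac{\tau^jG_i(\tau)}{\lambda-\tau}\dd\tau\,,\qquad |G_{ij}(\lambda)|\le\frac{Cr^j}{|\lambda|}\quad\mbox{for }|\lambda|\ge2r\,.
\]
Define $\tilde G_{ij}$ in the same way and put $h_{ij}=G_{ij}(p)+\zeta\tilde G_{ij}(p)$. There are $\rho$ and $C$, independent of $j$, such that $h_{ij}$ is holomorphic and $|h_{ij}(\zeta)|\le Cr^j/|\zeta|$ for $|\zeta|\ge\rho$. By~\eqref{eq:powers}, $\zeta^ip^j-h_{ij}$ is a finite linear combination of the functions $p_n$. Consequently, for $f\in Y_\infty$ and $i<k$,
\[
\|(P^jf)^{(i)}(T)\|=\|(\check h_{ij}*f)(T)\|\le C'r^j\|f\|_0\qquad(j\ge0)\,.
\]
Let $Ay=\mu y$ and $f=\Theta y\in Y_\infty$. Then $P^jf\in Y_\infty$, and $\Lambda P^jf=(-\mu)^jy$ by~\eqref{eq:intertwine}. We insert $P^jf$ in~\eqref{eq:multipliers} and we find $\mu^j|\psi(y)|\le C''r^j\|f\|_0$ for all $j$. So $\psi(y)=0$ if $\mu>r$. This means that
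\[
\psi(\xi,\eta)=\sum_{\mu\le r}\big(\langle\xi,\varphi_\mu\rangle+\langle\eta,\tilde\varphi_\mu\rangle\big)\,,\qquad\varphi_\mu,\tilde\varphi_\mu\in\ker(A-\mu)\,,
\]
where the sum runs over distinct eigenvalues. In particular $\psi$ extends to $X_0$.

\paragraph{Step 2: $\psi=0$}
Fix $u\in U$ and take $f=\phi u$ with $\phi\in C_c^\infty(0,T)$. By~\eqref{eq:modes},
\[
\psi\Lambda f=(h(\partial)\phi)(T)\,,\qquad h(\zeta)=\sum_{\mu\le r}\frac{\langle u,\gamma\varphi_\mu\rangle+\zeta\langle u,\gamma\tilde\varphi_\mu\rangle}{p(\zeta)+\mu}\,.
\]
By~\eqref{eq:multipliers}, we also have $\psi\Lambda f=\sum_{i<k}c_i\ell_i\phi$ with $c_i=\langle u,v_i\rangle+\psi(E_iu)$. Since $\phi$ is arbitrary, the rational function $h-\sum c_ip_i$ is a polynomial. So every finite pole of $h$ is a pole of $p$.

Fix $\mu$. The rational function $p+\mu$ has a double pole at infinity. So it has at least two zeros in $\mathbb C$, counted with multiplicity. At these points $h$ is regular, and so are the terms of $h$ which correspond to the other eigenvalues. Hence the numerator $\langle u,\gamma\varphi_\mu\rangle+\zeta\langle u,\gamma\tilde\varphi_\mu\rangle$ has at least two zeros, counted with multiplicity, and it vanishes identically. As $u$ is arbitrary, $\gamma\varphi_\mu=\gamma\tilde\varphi_\mu=0$. Therefore $\varphi_\mu=\tilde\varphi_\mu=0$, and statement~2 is proved.

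\subsection{Generic kernels}

The equality $\RR_k=X_k\oplus E_2U\oplus\dots\oplus E_{k-1}U$ implies $d_k=0$. It holds if and only if the operator
\[
H^k_0\ni f\mapsto(\Lambda_kf,\ell_2f,\dots,\ell_{k-1}f)\in X_k\times U^{k-2}
\]
is surjective. By \eqref{eq:volterra}, \eqref{eq:order1} and~\eqref{eq:recursion}, this operator is a norm continuous function of $M\in H^2(0,T)$. So it is surjective on an open set of kernels.

Suppose that $R$ is a polynomial of degree $n\ge3$. Then $M$ is rational, so $\RR_k=Z_k(M)$. For $j\ge1$ and $\epsilon\in\{0,1\}$, the function $p_{2j+\epsilon}$ has a pole at $0$ of order $j(n-1)-\epsilon$. These orders are positive and distinct, so no nontrivial combination of $p_2,\dots,p_{k-1}$ is a polynomial. Thus $\ell_2,\dots,\ell_{k-1}$ are independent on $C_c^\infty(0,T)$, and $Z_k(M)=X_k\oplus E_2U\oplus\dots\oplus E_{k-1}U$. So $M$ belongs to our open set. These polynomials $R$ are dense in $H^2(0,T)$ and $R\mapsto M$ is a homeomorphism. Hence the open set is dense, and Theorem~\ref{teo:zero} is proved.

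\section{The proof of Theorem~\ref{teo:negative}}\label{sec:negative}

We use formulas \eqref{eq:modes}--\eqref{eq:iff} and the calculus at the beginning of Section~\ref{sec:rational}. None of these depends on (W).

\subsection{The proof that the order $5/2$ is optimal}

Let $A\varphi=\mu\varphi$. We choose the kernel so that, for controls in $H^s_0$, the vector $\ell_2f$ determines a component of the final state along $\varphi$.

\paragraph{Step 1: the kernel}
Fix $c>2+\sqrt{\mu+1}$. Let $\sigma$ be the probability measure on $[c-2,c+2]$ with density $\frac1{2\pi}\sqrt{4-(x-c)^2}$. Its Stieltjes transform satisfies the classical identity
\[
m(\zeta)+\frac1{m(\zeta)}=\zeta+c\,,\qquad m(\zeta)=\int\frac{\dd\sigma(x)}{\zeta+x}\,.
\]
Let $r=(\mu+1)m(0)$. Since $m(0)\le1/(c-2)$, we have $0<r<c-2$. Define
\[
p(\zeta)=\frac{\zeta+r}{m(\zeta)}-1-\mu=(\zeta+r)(\zeta+c)-2-\mu+\int\frac{x-r}{\zeta+x}\dd\sigma(x)\,.
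\]
The function $\zeta^2/p-1$ is holomorphic at infinity and zero there. So it is the Laplace transform of a real entire function $M$, and $\hat N=\zeta/p$. Since $p(0)=0$,
\[
\frac{p(\zeta)}\zeta=\zeta+r+c-\int\frac{x-r}{x(\zeta+x)}\dd\sigma(x)\,.
\]
This function is holomorphic off $(-\infty,0]$, is positive on $(0,+\infty)$, and maps the upper half plane into itself. The reciprocal of such a function is a Stieltjes function~\cite[Theorems~6.2 and~7.3]{SSV}. As $\hat N$ is zero at infinity, we get $\hat N(\zeta)=\int_{[0,\infty)}(\zeta+x)^{-1}\dd\nu(x)$ for a positive measure $\nu$. So $N(t)=\int e^{-xt}\dd\nu(x)$ is completely monotone.

The functions $p+\mu=(\zeta+r)/m-1$ and $(\zeta+r)m-1$ have sum $(\zeta+r)(\zeta+c)-2$ and product $1-(c-r)(\zeta+r)$. Hence
\[
p(\zeta)=Q(\zeta)+(c-r)\frac{\zeta+\kappa}{p(\zeta)+\mu}\,,\qquad\kappa=r-\frac1{c-r}\,,
\]
where $Q$ is a polynomial of degree two. In the time domain this reads
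\[
Pf=Q(\partial)f+(c-r)(z_\mu'+\kappa z_\mu)*f\,,\qquad f\in\UU_2\,.
\]
Let $f\in H^s_0(0,T;U)$ with $s>5/2$, and let $\Lambda f=(\xi,\eta)$. Then $(Q(\partial)f)(T)=0$, and \eqref{eq:modes} gives
\begin{equation}\label{eq:obstruction}
\langle(Pf)(T),\gamma\varphi\rangle=(c-r)\langle\eta+\kappa\xi,\varphi\rangle\,.
\end{equation}

\paragraph{Step 2: if moreover $\Lambda f\in X_s$, then $(Pf)(T)=0$}
We can assume $s<3$, so that $\tau=s-2\in(1/2,1)$. Put $g=Pf$, $u=g(T)$ and $g_1(t)=(t/T)u$. By~\eqref{eq:intertwine}, $\Lambda g\in X_\tau$.

The function $g-g_1$ belongs to $H^\tau$ and is zero at both ends. So it belongs to $H^\tau_0=[L^2,H^1_0]_\tau$, see~\cite{LM}. Since $\Lambda$ is bounded from $L^2$ to $X_0$ and from $H^1_0$ to $X_1$, we get $\Lambda(g-g_1)\in X_\tau$. Also $\Lambda g_1-E_0u=\Lambda_1g_1\in X_1$. Combining these facts, $Du\in V_\tau$.

It follows that the functional $v\mapsto\langle Du,Av\rangle$ on $V_2$ is continuous for the norm of $V_{2-\tau}$. It is zero on $C_c^\infty(\Omega)$, which is dense in $V_{2-\tau}$ because $2-\tau<3/2$. So $Du=0$ and $u=0$.

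By~\eqref{eq:obstruction}, every target in $X_s$ with a steering control in $H^s_0$ satisfies $\langle\eta+\kappa\xi,\varphi\rangle=0$. The target $(0,\varphi)$ does not, and statement~1 follows.

\subsection{The proof that flat controls reach no nonzero target in $X_\infty$}

Let $M$ and $f$ be as in statement~2. By~\eqref{eq:iff}, $\ell_if=0$ for all $i$. Fix $u\in U$ and consider the entire function
\[
\Phi(\zeta)=\int_0^Te^{\zeta(T-t)}\langle f(t),u\rangle\dd t\,.
\]
Let the circle $|\zeta|=\rho$ enclose all the finite poles of $p$. Since $f$ is flat at $T$, we have $\ell_if=(\check p_i*f)(T)$. Therefore
\[
\oint_{|\zeta|=\rho}\zeta^\epsilon p(\zeta)^j\Phi(\zeta)\dd\zeta=0\,,\qquad j\ge0\,,\quad\epsilon=0,1\,.
\]
Summing a geometric series, we see that $\zeta^\epsilon\Phi(\zeta)/(p(\zeta)-\lambda)$ has zero integral on this circle when $|\lambda|$ is large.

For large $|\lambda|$, the roots of $p(\zeta)=\lambda$ are simple. Two of them are $\zeta_\pm(\lambda)$, outside the circle. The others form a set $S_\lambda$ of points close to the finite poles of $p$. This set is not empty, because $p$ is not a polynomial. On $S_\lambda$ the function $\Phi/p'$ is bounded, uniformly for large $|\lambda|$. The residue theorem gives
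\begin{equation}\label{eq:residues}
\sum_{\zeta\in S_\lambda}\frac{\zeta^\epsilon\Phi(\zeta)}{p'(\zeta)}=0\,,\qquad\epsilon=0,1\,.
\end{equation}

Let $\zeta_0$ be any point of large modulus and let $\lambda_0=p(\zeta_0)$. Let $\zeta_1\sim-\zeta_0$ be the other large root of $p(\zeta)=\lambda_0$. Join a point of $S_{\lambda_0}$ to $\zeta_0$ by a path in $\mathbb C$ which avoids the poles of $p$ and the finitely many preimages of its critical values. The image of this path under $p$ is a loop based at $\lambda_0$. Along this loop all the roots of $p(\zeta)=\lambda$ continue analytically, and at the end they are permuted. Since $\Phi$ is entire, the identities~\eqref{eq:residues} continue as well. So they hold with $S_{\lambda_0}$ replaced by a set $S'\subset p^{-1}(\lambda_0)$ which contains $\zeta_0$. Combining the two identities we get
\[
\sum_{\zeta\in S'}(\zeta-\zeta_1)\frac{\Phi(\zeta)}{p'(\zeta)}=0\,.
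\]
The point $\zeta_1$ gives no contribution, and the points of $S_{\lambda_0}$ give $O(|\zeta_0|)$. Moreover $(\zeta_0-\zeta_1)/p'(\zeta_0)\to1$ as $\zeta_0\to\infty$. Hence $|\Phi(\zeta_0)|\le C|\zeta_0|$, and $\Phi$ is a polynomial. By the Riemann-Lebesgue lemma it tends to zero along the imaginary axis, so $\Phi=0$. Since $u$ is arbitrary, $f=0$. Theorem~\ref{teo:negative} is proved.

\medskip

\noindent{\bf Remark:}
In~\cite{PT} the result is also read as a property of the string in cascade with an integrator. A chain of $k$ integrators, initially at rest and with square integrable input, produces exactly the controls in $\UU_k$. We have $\Lambda\UU_k\subset Z_k$, and by~\eqref{eq:borel} the values $\ell_0f,\dots,\ell_{k-1}f$ can be assigned freely. Under (W), Theorem~\ref{teo:main} gives $\Lambda Y_k=X_k$. So
\[
\Lambda\UU_k=Z_k\qquad\mbox{for every }k\,,
\]
and this space does not depend on the memory kernel. For the string $\Omega=(0,\pi)$, $\Gamma=\{0\}$, $T>2\pi$, it consists of all the pairs $(\xi,\eta)\in H^k(0,\pi)\times H^{k-1}(0,\pi)$ such that $\xi^{(2j)}(\pi)=0$ for $2j<k$ and $\eta^{(2j)}(\pi)=0$ for $2j<k-1$.

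\end{document}
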